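# On the Optimal Complexity of Point Relaxation for Linear Systems on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the least number of point relaxations that halve the energy norm of every error in $Ax=b$, when their order and their factors in $[0,2]$ may be chosen freely in advance. The matrix is any sufficiently large diagonally dominant Stieltjes matrix with entries of bounded contrast, whose graph is connected, has bounded degrees and has no long chain of vertices of degree two. Up to a power of $\log(n\kappa)$, where $n$ is the order and $\kappa$ the condition number, the answer is a quantity $\Gamma(A)$ defined by effective conductances. It is of order $\sum_j\sqrt{(A^{-1})_{jj}}$ for planar graphs and $n\sqrt\kappa$ for expanders. For the five-point model problem, the optimal time on $\alpha\le n$ processors is $n/\sqrt\alpha$ up to logarithmic factors. The cost of constructing the schedules is not counted.

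*Key words:* Relaxation method, Matrix multisplitting, Stieltjes matrix, Effective conductance, Complexity.

## 1. Introduction

Chaotic relaxation [2] and matrix multisplitting [3] leave great freedom in the order in which the unknowns of

$$Ax=b,\qquad A\in\mathbb R^{n\times n}, \tag{1.1}$$

are corrected. Bai, Wang and Evans [1] combined both ideas with inner iterations. For suitable splittings of monotone matrices and H-matrices, they proved convergence regardless of the delays and the inner iteration numbers. Their experiments then look for the fastest relaxation factors and inner iteration numbers, and measure the parallel speed-up. The question behind those experiments is how fast relaxation can be on a given matrix if all this freedom is used well.

The classical benchmark is Young's optimal SOR, which needs about $n\sqrt\kappa$ point relaxations for consistently ordered matrices [4]. Bounds for randomly reordered sweeps are linear in $\kappa$ [5]. Bathas and Neuberger [7] argued that a class of generalizations of over-relaxation cannot improve on the square root. The closest optimization over all orders known to us is that of Florescu, Peres and Rácz [6]. It concerns toppling moves, which are under-relaxations, on lattices and some other graphs. Nearly linear solvers such as multigrid [8] and cycle updating [9] make corrections along long vectors and use auxiliary data.

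We answer the question for the class of Stieltjes matrices specified by (H1) and (H2) below. Let $W(A)$ be the least length of a fixed list of point relaxations, with factors in $[0,2]$, that halves every error. With $L=\log(n\kappa)$ and $\Gamma(A)$ as in (2.3), we prove for large $n$ that

$$c\,L^{-1}\,\Gamma(A)\ \le\ W(A)\ \le\ C\,L^{14}\,\Gamma(A). \tag{1.2}$$

The estimate holds for each individual matrix of the class. No mesh, consistent ordering or multilevel structure is assumed. It has the following consequences, all up to powers of $L$.

* On a planar graph, each unknown costs the square root of its effective resistance to the ground. If some row sum is at least $1$, then $n\kappa^{1/4}$ relaxations suffice, and the exponent $1/4$ is sharp.
* On an expander, no order and no choice of factors improves on $n\sqrt\kappa$.
* For the test matrix of [1], the optimal time on $\alpha$ processors is $n/\sqrt\alpha$. Red-black SOR takes $n^{3/2}/\alpha$.

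These are complexity results. The schedules depend on $A$, their order must be respected, and the constants are too large for practical use.

Several ideas are borrowed. Lemma 1 uses the Solovay–Kitaev iteration [13] and a theorem of Eaton and Perlman [14]. Lemma 2 is a separator recursion in the manner of nested dissection. The travelling store of energy in Lemma 3 resembles Creutz's demon [12]. Lemma 4 uses level sets of resolvent columns, as local graph partitioning does [10]. These are combined through relaxation over a generating system [8] in random order [11].

## 2. Relaxation Schedules

Fix an integer $\Lambda\ge2$. Let $A$ be symmetric, irreducible and nonsingular. Its graph has vertex set $V=\{1,\dots,n\}$, with $i\ne j$ adjacent if $a_{ij}\neq0$. We assume:

**(H1)** Every nonzero off-diagonal entry is at most $-1$, every diagonal entry is at most $\Lambda$, and the row sums $k_j$ are nonnegative.

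**(H2)** Every path on $\Lambda$ vertices contains a vertex of degree at least three.

Throughout, $C$ and $c$ are positive constants depending only on $\Lambda$, and $n\ge n_0(\Lambda)$ is sufficiently large. Put $\langle u,v\rangle=u^TAv$ and

$$\|u\|^2=\langle u,u\rangle=\mathcal D(u)+\sum_jk_ju_j^2,\qquad \mathcal D(u)=\sum_{i<j}|a_{ij}|(u_i-u_j)^2. \tag{2.1}$$

Orthogonality and operator norms refer to this inner product. The usual vector norms are written $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. We write $\mathcal D_S$ for the part of $\mathcal D$ coming from edges with both ends in $S$. By (H1), degrees are at most $\Lambda$, the spectrum lies in $[1/\kappa,2\Lambda]$, and $|u|_2^2\le\kappa\|u\|^2$.

Let $\delta_j$ be the $j$-th coordinate vector. For $v\ne0$, let $P_v$ be the orthogonal projection onto $v$, and let $H_v=I-2P_v$. We abbreviate $P_{\delta_j}$ and $H_{\delta_j}$ to $P_j$ and $H_j$.

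**METHOD.** A *schedule* is a finite list of pairs $(j,\omega)\in V\times[0,2]$, independent of $b$ and of the starting vector. For each pair in turn, perform

$$x_j\leftarrow x_j+\omega\,(b-Ax)_j/a_{jj}. \tag{2.2}$$

Step (2.2) multiplies the error by $I-\omega P_j$, so it never increases its norm. The iteration matrix $T$ of a schedule is the product of these factors. We define $W(A)$ as the least length of a schedule with $\|T\|\le\frac12$.

Our upper bound needs only two factors, $\omega$ and $\omega/2$. Such schedules arise from the multisplitting SOR iteration of [1] with the single parameter $\omega$. Assign each unknown to two copies of the Jacobi splitting, with weight $\frac12$ each, and use one inner step and no delay. The unknown is relaxed with factor $\omega$ when both copies report, and with factor $\omega/2$ when only one does.

For nonempty $X\subset V$, let

$$\operatorname{cap}(X)=\min\{\|u\|^2:\ u\ge1\text{ on }X\}.$$

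This is the effective conductance between $X$ and the ground. It is monotone in $X$ and lies between $|X|/\kappa$ and $\Lambda n$. Moreover $\operatorname{cap}(\{j\})=1/r_j$, where $r_j=(A^{-1})_{jj}$.

For $|X|\ge2$, let $\beta(X)$ be the minimum of $\mathcal D(f)$ over all $f\in\mathbb R^V$ such that $f\le0$ on at least $|X|/12$ vertices of $X$ and $f\ge1$ on at least $|X|/12$ vertices of $X$. Put $\beta(\{j\})=1$. Define

$$\gamma(X)=\sqrt{\frac{\beta(X)}{\operatorname{cap}(X)}},\qquad \Gamma(A)=\max_{\mathcal P}\sum_{X\in\mathcal P}|X|\,\gamma(X), \tag{2.3}$$

where $\mathcal P$ runs over the partitions of $V$. Thus a set is expensive when it is much harder to split than to lift as a whole.

Indicator functions show that $\beta(X)\le\Lambda|X|$, so $\gamma(X)\le\sqrt{\Lambda\kappa}$. The partition into singletons then gives

$$n/\sqrt\Lambda\ \le\ \sum_j\sqrt{r_j}\ \le\ \Gamma(A)\ \le\ n\sqrt{\Lambda\kappa}. \tag{2.4}$$

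## 3. Concepts and Lemmas

The first lemma is the only one that needs (H2).

**Lemma 1.** *Let $v\neq0$ be supported on one vertex or on two adjacent vertices, and let $0<\eta<\frac12$. Then $H_v$ is within $\eta$ of a product of at most $C\log^4(1/\eta)$ reflections $H_j$, with all $j$ within distance $C$ of the support of $v$.*

*Proof.* Let $B$ be the ball of radius $2\Lambda+8$ about a vertex of the support, and let $m=|B|$. Since $n$ is large, $B\ne V$. Applying (H2) along a shortest path from the centre out of $B$, we see that the graph induced on $B$ has two vertices of degree at least three. Also $9\le m\le C$. The maps $H_v$ and $H_j$, $j\in B$, fix the orthogonal complement of $\mathbb R^B$, so we may work in $\mathbb R^B$.

*Part I. Density.* A subspace invariant under $H_j$ either contains $\delta_j$ or is orthogonal to it. Adjacent coordinate vectors are not orthogonal and $B$ is connected. Hence the group generated by the $H_j$ is irreducible.

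Suppose it is finite. An irreducible finite reflection group of rank $m\ge9$ has type $A_m$, $B_m$ or $D_m$, and in these groups nonorthogonal roots satisfy $|\cos|\ge\frac12$ [15]. Let $Z$ be the adjacency matrix of $B$. The Gram matrix of the vectors $\delta_j/\|\delta_j\|$ is then entrywise at most $I-Z/2$. It is positive definite, so $\rho(Z)<2$.

However, some nonzero $x\ge0$ satisfies $Zx\ge2x$. If $B$ contains a cycle, take its indicator. Otherwise take $x=2$ on a path joining two vertices of degree at least three, and $x=1$ on two further neighbours of each end. This is a contradiction, so the group is infinite.

An infinite irreducible group generated by reflections is dense in $O(m)$ [14]. The possible principal submatrices $A_B$ lie in finitely many compact families of positive definite matrices, and the argument applies to every member. By compactness, for each $\epsilon_0>0$ there is $l_0=l_0(\epsilon_0,\Lambda)$ such that the words of length at most $l_0$ form an $\epsilon_0$-net of $O(m)$.

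*Part II. Rate.* Every real skew matrix $X$ of order $m$ is a commutator $[Y,Y']$ of skew matrices of norm at most $C\|X\|^{1/2}$. To see this, let $J_{ab}$ be the elementary skew matrices, and choose an orthonormal basis in which $X$ is a combination of $J_{12},J_{34},\dots$. The matrix $Y_0=\sum_{k\le m/2}kJ_{2k,2k+1}$, with indices modulo $m$, has simple eigenvalues. The skew matrices commuting with it are therefore the combinations of the $J_{2k,2k+1}$, which are Frobenius-orthogonal to $X$. So $X$ lies in the range of the skew-adjoint map $[Y_0,\cdot\,]$, and rescaling gives the claim.

Suppose that the words of length at most $l$ form an $\epsilon$-net, with $\epsilon$ small. Given $Q\in O(m)$, choose a word $U$ with $QU^{-1}=e^X$ and $\|X\|\le2\epsilon$. Choose words $y,z$ within $\epsilon$ of $e^Y,e^{Y'}$. Then

$$yzy^{-1}z^{-1}=I+(yz-zy)y^{-1}z^{-1}=I+X+O(\epsilon^{3/2}).$$

The inverse of a word is the reversed word. Hence the words of length at most $5l$ form a $C\epsilon^{3/2}$-net. Iterate from a small $\epsilon_0$, and note that $5<(3/2)^4$. ∎

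A *budget* is a function $w:V\to\{1,2,4,\dots\}$ with $w\le2\sqrt{\Lambda\kappa}$. We write $w(S)=\sum_{j\in S}w_j$. For $0<\sigma\le n$, we say that $(w,\sigma)$ *controls* $S$ if

$$\beta(X)\le g^2\sigma^2\quad\text{whenever }\emptyset\ne X\subset S\text{ and }w\equiv g\text{ on }X. \tag{3.1}$$

A *sweep* of a connected set $S$ consists of functions $0=\chi_0,\chi_1,\dots,\chi_M=1$ from $S$ to $[0,1]$, together with a closed walk $y_0,\dots,y_M=y_0$ in $S$. We require that $y_t$ is equal or adjacent to $y_{t-1}$, and that $\chi_t=\chi_{t-1}$ off $y_t$.

**Lemma 2.** *If $(w,\sigma)$ controls a connected set $S$, then $S$ has a sweep with*

$$M\le CL^2w(S),\qquad \mathcal D_S(\chi_t)^{1/2}\le CL^3\sigma\quad(0\le t\le M).$$

*Proof.* We build a rooted tree. Its nodes are pairs $(Y,g)$, where $Y\subset S$ is connected and $w\ge g$ on $Y$. The root is $(S,1)$. Each node receives a sweep of $Y$ starting at any prescribed vertex. An integer $q$ is fixed below.

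*Part I. Construction.* If $|Y|=1$, the node is a leaf and its sweep has one step. Otherwise let $X=\{j\in Y:w_j=g\}$.

(a) If $X=\emptyset$, the children are two copies of $(Y,2g)$. The sweep runs through $\chi_t/2$ and then through $\frac12+\chi_t/2$, where $(\chi_t)$ is the sweep of the child.

(b) If $X\ne\emptyset$, we choose $\psi:Y\to[0,1]$ such that, with $Y_1=\{\psi>0\}$ and $Y_2=\{\psi<1\}$,

$$w(Y_1)+w(Y_2)\le(1+2/q)\,w(Y),\qquad \mathcal D_Y(\psi)\le Cq\,g^2\sigma^2. \tag{3.2}$$

If $X=\{j\}$, take $\psi=\delta_j$. If $|X|\ge2$, let $f$ attain $\beta(X)$, and put

$$\psi_k=\min\{1,\max\{0,qf-k+1\}\},\qquad k=1,\dots,q.$$

The sets $\{0<\psi_k<1\}$ are disjoint, and $\sum_k\mathcal D(\psi_k)\le q^2\beta(X)$. By averaging and (3.1), some $\psi_k$ satisfies (3.2). In this case each of $Y_1,Y_2$ contains at most $\frac{11}{12}|X|$ vertices of $X$.

The children are the pairs $(Y',g)$, where $Y'$ is a component of $Y_1$ or of $Y_2$. The walk makes two tours of a spanning tree of $Y$. In the first tour, it performs the sweep of each component of $Y_1$ on first entering it. This raises a function $\chi$ on $Y_1$ from $0$ to $1$, and the function on $Y$ is $\psi\chi$. The second tour treats $Y_2$ in the same way, with the function $\psi+(1-\psi)\chi$.

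Along a branch, $g$ takes $O(L)$ values, and each value occurs $O(\log n)$ times. The height is thus $O(L^2)$, whatever $q$ is. Fix $q=O(L^2)$ exceeding the height.

*Part II. Length.* Give $(Y,g)$ the mass $w(Y)/g\ge|Y|$. Step (a) preserves total mass, and step (b) multiplies it by at most $1+2/q$. So each generation has mass at most $e^2w(S)$. A node contributes at most $4|Y|$ steps of its own. Hence $M\le Cq\,w(S)$.

*Part III. Energy.* Let $\mathcal R(Y,g)=g^{-1}\max_t\mathcal D_Y(\chi_t)^{1/2}$. It vanishes at leaves and is unchanged by step (a).

In the first tour of step (b), consider an edge $ij$ inside the component being swept. Then

$$|\psi_i\chi_i-\psi_j\chi_j|\le|\psi_i-\psi_j|+|\chi_i-\chi_j|.$$

On every other edge of $Y$, either $\chi$ has equal values at both ends or $\psi$ vanishes at one end. There the first term alone is a bound. The second tour is the same, because one minus its function equals $(1-\psi)(1-\chi)$.

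By (3.2), $\mathcal R$ at a node exceeds its maximum over the children by at most $C\sqrt q\,\sigma$. Hence $\mathcal R(S,1)\le Cq^{3/2}\sigma$. ∎

The next lemma converts a sweep into a linear operation that is valid for all errors.

**Lemma 3.** *Let $(w,\sigma)$ control a connected set $S$. Let $\phi\ne0$ be supported in $S$, and let $\omega\in[0,2]$. There is a schedule of length at most*

$$CL^{10}\,w(S)\Big(1+\frac{\sigma|\phi|_\infty}{\|\phi\|}\Big) \tag{3.3}$$

*whose iteration matrix is within $(n\kappa)^{-3}$ of $I-\omega P_\phi$. It uses only vertices within distance $C$ of $S$. One of its factors is $\omega$, and all the others are $2$.*

*Proof.* Take the sweep of Lemma 2. The product rule in (2.1) gives

$$\|\chi_t\phi\|\le\|\phi\|+|\phi|_\infty\mathcal D_S(\chi_t)^{1/2}\le R\|\phi\|,\qquad R=CL^3\Big(1+\frac{\sigma|\phi|_\infty}{\|\phi\|}\Big).$$

Put $\eta=(n\kappa)^{-8}$ and $E=(1+\eta)\|\phi\|$.

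*Part I. A path in the ball of radius $E$.* Starting with $\theta=1$, we pass from $\theta\phi$ to $(\theta-\epsilon)\phi$ through the vectors

$$(\theta-\epsilon\chi_t)\phi,\qquad \epsilon=\min\{\theta,(1+\eta-\theta)/R\}.$$

All of them have norm at most $(\theta+\epsilon R)\|\phi\|\le E$. Each such round, except possibly the last, multiplies $1+\eta-\theta$ by $1+1/R$. So $\theta=0$ after at most $CRL$ rounds.

We obtain vectors $\phi=u^0,\dots,u^s=0$ of norm at most $E$, and a closed walk $y_0,\dots,y_s$. Here $s\le CRLM$, and $u^t=u^{t-1}$ off $y_t$.

*Part II. Lifting the path to the sphere.* Put $z^t=u^t+\xi_t\delta_{y_t}$, where $\xi_t$ is a root of least modulus of

$$a_{y_ty_t}\xi^2+2\langle u^t,\delta_{y_t}\rangle\xi=E^2-\|u^t\|^2.$$

The roots are real, since the right side is nonnegative, and $\|z^t\|=E$. The formula for the product of the roots gives $\|z^t-u^t\|^2\le E^2-\|u^t\|^2$. In particular,

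$$\|P_{z^0}-P_\phi\|\le\|z^0-\phi\|/\|\phi\|\le\sqrt{3\eta}.$$

The difference $v^t=z^t-z^{t-1}$ is supported on $\{y_{t-1},y_t\}$. If it is nonzero, then $H_{v^t}z^{t-1}=z^t$, because the two vectors have equal norms. The product $U$ of these reflections is orthogonal and maps $z^0$ to a multiple of $\delta_{y_0}$. Therefore

$$U^{-1}(I-\omega P_{y_0})\,U=I-\omega P_{z^0}.$$

Since $s\le(n\kappa)^C$, Lemma 1 replaces each $H_{v^t}$ by $CL^4$ point reflections with error at most $\eta/s$. Use the reversed word for $U^{-1}$. The total error is at most $2\eta+2\sqrt{3\eta}\le(n\kappa)^{-3}$. The length is at most $CL^4s$, which gives (3.3). ∎

It remains to find good directions $\phi$ for an arbitrary matrix of the class.

**Lemma 4.** *There is a finite family of nonzero vectors $\phi$ with connected supports $S_\phi$, and there are numbers $p_\phi>0$, such that*

$$\sum_\phi p_\phi\|P_\phi e\|^2\ge\frac cL\,\|e\|^2\qquad(e\in\mathbb R^n), \tag{3.4}$$

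$$\sum_{\phi:\ i\in S_\phi}p_\phi\Big(1+\frac{\operatorname{cap}(S_\phi)^{1/2}|\phi|_\infty}{\|\phi\|}\Big)\le CL\qquad(i\in V). \tag{3.5}$$

*Proof.* Let $\tau$ run over the powers of two in $[1,2\kappa]$, and put $v_{\tau j}=(I+\tau A)^{-1}\delta_j$. The matrix $(I+\tau A)^{-1}$ is symmetric and nonnegative, with row sums at most $1$.

For each eigenvalue $\lambda$ of $A$, some $\tau$ satisfies $1\le\tau\lambda\le2\Lambda$. Then $\tau\lambda/(1+\tau\lambda)^2\ge1/(8\Lambda)$. Hence

$$\sum_{\tau,j}\tau\langle v_{\tau j},e\rangle^2=\sum_\tau\tau\,|(I+\tau A)^{-1}Ae|_2^2\ge\frac{\|e\|^2}{8\Lambda}. \tag{3.6}$$

Write $v=v_{\tau j}$. Let $F:[0,\infty)\to[0,h]$ be nondecreasing and $1$-Lipschitz, with $F(0)=0$. Termwise comparison in (2.1) gives

$$\|F(v)\|^2\le\langle F(v),v\rangle=\tau^{-1}F(v)^T(\delta_j-v)\le h/\tau. \tag{3.7}$$

For $h=\frac12,\frac14,\dots,h_0$, define

$$\phi=\phi_{\tau jh}=\min\{\max\{v-h,0\},h\},\qquad p_\phi=\tau\|\phi\|^2,$$

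and discard the zero vectors. The support $S_\phi=\{v>h\}$ is connected. Indeed, a component not containing $j$ would contain a positive local maximum $i\ne j$ of $v$. Then $(Av)_i\ge0$, contradicting $v_i+\tau(Av)_i=0$.

We have $v=\sum_h\phi_{\tau jh}+\min\{v,h_0\}$. By (3.7),

$$\sum_{\tau,j}\tau\langle\min\{v_{\tau j},h_0\},e\rangle^2\le CLnh_0\|e\|^2.$$

Choose $h_0$ of order $1/(Ln)$ so that this is at most $\|e\|^2/(32\Lambda)$. There are then $O(L)$ values of $h$. Since $\tau\langle\phi,e\rangle^2=p_\phi\|P_\phi e\|^2$, the Cauchy–Schwarz inequality turns (3.6) into (3.4).

Next, (3.7) gives $\|\phi\|^2\le h/\tau$. Applied to $\min\{v,h\}$, it also gives $\operatorname{cap}(S_\phi)\le1/(\tau h)$. Since $|\phi|_\infty\le h$, the term of $\phi$ in (3.5) is at most $2h$. For fixed $\tau$ and $i$,

$$\sum_j\ \sum_{h<(v_{\tau j})_i}2h\le4\sum_j(v_{\tau j})_i\le4.$$

Summation over $\tau$ proves (3.5). ∎

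## 4. Complexity Analysis

### 4.1 Lower bound

**Theorem 4.1.** *Under* (H1),

$$W(A)\ge\tfrac14\sum_j\sqrt{r_j}\qquad\text{and}\qquad W(A)\ge c\,\Gamma(A)/L.$$

*Proof.* Take a schedule with $\|T\|\le\frac12$, and let $\nu_j$ be its number of relaxations at $j$.

Start from the error $e^0=A^{-1}\delta_j$. Then $e^0_j=r_j$ and $\|e^0\|=\sqrt{r_j}$, while

$$|(Te^0)_j|\le\sqrt{r_j}\,\|Te^0\|\le r_j/2.$$

One relaxation changes the $j$-th entry by at most $2\|e^0\|$. Hence $\nu_j\ge\frac14\sqrt{r_j}=\frac14\gamma(\{j\})$. This proves the first bound, and shows that $\nu_j\ge1$.

Now let $|X|\ge2$, and let $\bar\nu$ be the mean of $\nu_j$ over $X$. Start from a minimizer $e^0$ for $\operatorname{cap}(X)$, and repeat the schedule $m=\lceil\log_2(2\sqrt{\Lambda n\kappa})\rceil$ times. Each entry in $X$ starts at a value at least $1$ and ends at a value at most $\frac12$. Together, these entries take at most $2m\bar\nu|X|$ values.

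Put $\epsilon=1/(32m\bar\nu)$, and choose $\lambda$ uniformly in $(\frac12,1)$. The expected number of entries in $X$ that ever come within $\epsilon$ of $\lambda$ is at most $8m\bar\nu\epsilon|X|=|X|/4$. So for some $\lambda$ there is a set $Y\subset X$, with $|Y|\ge\frac34|X|$, whose entries never do.

The number of entries of $Y$ above $\lambda$ goes from $|Y|$ to $0$, and changes by at most one at each step. At some time it equals $\lfloor|Y|/2\rfloor\ge|X|/4$. If $e$ is the error at that time, then $(e-\lambda+\epsilon)/(2\epsilon)$ is admissible for $\beta(X)$. Therefore

$$\beta(X)\le\frac{\|e\|^2}{4\epsilon^2}\le\frac{\operatorname{cap}(X)}{4\epsilon^2}.$$

Thus $|X|\gamma(X)\le16m\sum_{j\in X}\nu_j$. This holds for singletons as well. Summing over a partition completes the proof. ∎

**Remark 1.** The first argument also covers the delays, overlaps and weights of [1]. In those methods, each new value of an unknown is a convex combination of its earlier values, possibly plus a relaxation increment. Suppose that a run with a prescribed pattern halves every error, and that all increments are at most $M_0\|e^0\|$. Then unknown $j$ must receive at least $\sqrt{r_j}/(2M_0)$ increments.

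### 4.2 Upper bound

**Theorem 4.2.** *Under* (H1) *and* (H2), *for $n\ge n_0(\Lambda)$, there is a schedule with $\|T\|\le\frac12$ and length $\ell\le CL^{14}\Gamma(A)$ that uses only the factors $1$ and $2$. These may be replaced by $\omega/2$ and $\omega$, for any $\omega\in[2-\frac1{8\ell},2]$.*

*Proof.* *Part I. The budget.* For $g=1,2,4,\dots$, choose a maximal family of disjoint sets $X$ with $\gamma(X)>g$, and let $U_g$ be its union. Then $|U_g|\le\Gamma(A)/g$, and $U_g=\emptyset$ for $g\ge\sqrt{\Lambda\kappa}$.

Let $w_j$ be the least $g$ with $j\notin U_g$. For $g\ge2$ we have $\{w=g\}\subset U_{g/2}$. Together with (2.4), this gives

$$w(V)\le CL\,\Gamma(A). \tag{4.1}$$

If $w\equiv g$ on $X$, then $X$ is disjoint from $U_g$, so $\gamma(X)\le g$ by maximality. Since capacity is monotone, $(w,\operatorname{cap}(S)^{1/2})$ controls every nonempty set $S$.

*Part II. The cost of the directions.* For each $\phi$ of Lemma 4, Lemma 3 gives a schedule approximating $I-P_\phi$. Let $\ell_\phi$ be its length. By (3.3), (3.5) and (4.1),

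$$\sum_\phi p_\phi\ell_\phi\le CL^{11}w(V)\le CL^{12}\Gamma(A). \tag{4.2}$$

*Part III. The order.* Let $Z=\sum_\phi p_\phi$. By (3.4) and (3.5), $c/L\le Z\le CLn$. Draw $\phi$ with probability $p_\phi/Z$. By (3.4),

$$\mathbb E\|(I-P_\phi)e\|^2\le\Big(1-\frac c{LZ}\Big)\|e\|^2.$$

Let $T_0$ be the product of $s=\lceil CL^2Z\rceil$ independent such factors. Summing over an orthonormal basis, we get

$$\mathbb E\|T_0\|^2\le n\exp\Big(-\frac{cs}{LZ}\Big)\le\frac1{100}$$

if $C$ is large enough. By (4.2), the expected total length of the corresponding schedules is at most $CL^{14}\Gamma(A)$.

By Markov's inequality, some outcome has $\|T_0\|\le\frac14$ and at most twice the expected length. Concatenate its schedules. All factors are contractions, so the approximation errors add up to at most $s(n\kappa)^{-3}\le\frac18$. Changing the relaxation factors as stated adds at most $\ell(2-\omega)\le\frac18$. ∎

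Theorems 4.1 and 4.2 together prove (1.2).

## 5. Evaluation for Two Classes of Matrices

### 5.1 Planar case

**Theorem 5.1.** *Assume* (H1), (H2) *and $n\ge n_0(\Lambda)$, and let the graph of $A$ be planar. Then*

$$\tfrac14\sum_j\sqrt{(A^{-1})_{jj}}\ \le\ W(A)\ \le\ CL^{14}\sum_j\sqrt{(A^{-1})_{jj}}.$$

*If some row sum is at least $1$, then $W(A)\le CL^{14}n\kappa^{1/4}$.*

*Proof.* We first show, following Spielman and Teng [16], that

$$\beta(X)\le C\qquad\text{for all }X. \tag{5.1}$$

We may assume $|X|>12$. By Koebe's theorem (see [16]), the vertices correspond to caps on the unit sphere with disjoint interiors, adjacent vertices having tangent caps. Choose a point $z_j$ inside each cap.

Any three or more distinct points of the sphere can be moved by a Möbius transformation so that their mean is zero [17]. Apply this to the points $z_j$, $j\in X$. Comparing areas, the Euclidean diameters $d_j$ of the transformed caps satisfy $\sum_jd_j^2\le16$. Also $|z_i-z_j|_2\le d_i+d_j$ for adjacent vertices. So each coordinate function $f$ of the points has $\mathcal D(f)\le32\Lambda$.

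One coordinate has mean square at least $\frac13$ on $X$. It has mean zero and $|f|\le1$, so its positive and negative parts each have mean at least $\frac16$. Hence $f\ge\frac1{12}$ on at least a twelfth of $X$, and $f\le-\frac1{12}$ on at least a twelfth. The function $6f+\frac12$ proves (5.1).

It follows that $\gamma(X)\le C\operatorname{cap}(X)^{-1/2}\le C\sqrt{r_j}$ for every $j\in X$. Thus $\Gamma(A)\le C\sum_j\sqrt{r_j}$, and the first assertion follows from Section 4.

For the second, take $u$ with $\|u\|=1$ and $u_j=\sqrt{r_j}$, and suppose $r_j\ge16$. Along a path of length $l$, $u$ changes by at most $\sqrt l$. So $u\ge\sqrt{r_j}/2\ge2$ within distance $r_j/4$ of $j$. A vertex with row sum at least $1$ has $|u|\le1$ and lies outside this ball. The ball therefore has at least $r_j/4$ vertices, and $r_j^2/16\le|u|_2^2\le\kappa$. ∎

The exponent $1/4$ is attained by the ladder graph with off-diagonal entries $-1$ and diagonal entries $3$. There $\kappa\asymp n^2$ and $\sum_j\sqrt{r_j}\asymp n^{3/2}$.

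**Remark 2.** Hypothesis (H2) cannot be omitted. If $\|T\|\le\frac12$ and $e^0=A^{-1}\mathbf 1$, then

$$|e^0-Te^0|_1\ge\langle e^0,e^0-Te^0\rangle\ge\tfrac12\|e^0\|^2. \tag{5.2}$$

For $A=\operatorname{tridiag}(-1,2,-1)$, a relaxation replaces two consecutive differences of the error by convex combinations of them. All differences thus stay below $n/2$ in modulus, and each relaxation changes an entry by at most $n$. Since $\|e^0\|^2\ge n^3/12$, we get $W(A)\ge n^2/24$. On the other hand, (5.1) gives $\Gamma(A)\asymp n^{3/2}$.

### 5.2 Expander case

**Theorem 5.2.** *Assume* (H1), (H2) *and $n\ge n_0(\Lambda)$. Suppose that $\mathcal D(u)\ge\mu|u-\bar u\mathbf 1|_2^2$ for all $u$, where $\bar u$ is the mean of $u$ and $\mu>0$. Then, with $c_\mu>0$ depending only on $\mu$ and $\Lambda$,*

$$c_\mu L^{-1}n\sqrt\kappa\ \le\ W(A)\ \le\ CL^{14}n\sqrt\kappa.$$

*Proof.* The upper bound follows from (2.4) and Theorem 4.2.

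For the lower bound, the hypothesis gives $\beta(V)\ge\mu n/24$. Also

$$|\bar u|\,\|\mathbf 1\|\le\Big(\sum_jk_ju_j^2\Big)^{1/2}+\sqrt\Lambda\,|u-\bar u\mathbf 1|_2\le C_\mu\|u\|.$$

Since $\|\mathbf 1\|^2\le\Lambda n$, it follows that $|u|_2^2\le C_\mu n\|u\|^2/\|\mathbf 1\|^2$. Hence $\kappa\le C_\mu n/\operatorname{cap}(V)$ and $\gamma(V)\ge c_\mu\sqrt\kappa$. Apply Theorem 4.1. ∎

For example, take the Laplacian of a cubic expander and add $1$ to one diagonal entry. All $r_j$ are bounded, yet $W(A)$ is $n^{3/2}$ up to logarithms. So planarity cannot simply be dropped from Theorem 5.1.

## 6. The Model Problem on $\alpha$ Processors

Let $A$ be the five-point matrix used in [1], on an $N\times N$ grid, with $n=N^2$. A *parallel step* consists of at most $\alpha$ relaxations at distinct, pairwise nonadjacent vertices, with factors in $[0,2]$. Let $t_\alpha$ be the least number of parallel steps in a schedule with $\|T\|\le\frac12$.

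**Theorem 6.1.** *If $N+1$ is a sufficiently large power of two and $1\le\alpha\le n$, then*

$$c\,\frac n{\sqrt\alpha}\ \le\ t_\alpha\ \le\ C\,\frac n{\sqrt\alpha}\,\log^{15}n.$$

*Proof.* *Part I. Lower bound.* Start from $e^0=A^{-1}\mathbf 1$. The increment $d$ of a parallel step satisfies $4|d|_2^2=\|d\|^2\le4\|e^0\|^2$. So $|d|_1\le\sqrt\alpha\,\|e^0\|$, and (5.2) gives $t_\alpha\ge\|e^0\|/(2\sqrt\alpha)$. If $f$ is the distance to the boundary, then $\|e^0\|\ge\mathbf 1^Tf/\|f\|\ge cn$.

*Part II. Upper bound.* Choose a power of two $H\asymp\sqrt{n/\alpha}$, larger than a suitable constant and at most $(N+1)/4$. Regard $A$ as the stiffness matrix of linear elements on the standard mesh of right triangles.

Let $\Pi_0$ be the projection onto the coarse element space of mesh width $H$. As subdomains, take the open squares of side $2H$ centred at the coarse vertices, intersected with the domain. They fall into four classes of mutually nonadjacent subdomains, with projections $\Pi_1,\dots,\Pi_4$. The theory of two-level multiplicative Schwarz methods [18, Chapters 2–3] gives

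$$\|(I-\Pi_4)\cdots(I-\Pi_0)\|\le1-c,$$

uniformly in $N$ and $H$. It therefore suffices to approximate each factor to a small fixed accuracy.

There are $O(\alpha)$ subdomains. Their matrices satisfy (H1) and (H2) with $\Lambda=4$, and have $r_j\le C\log n$ [19, Chapter 2]. By Theorem 5.1, the factors $I-\Pi_1,\dots,I-\Pi_4$ take $CH^2L^{15}$ parallel steps.

In the basis of coarse hat functions, the coarse matrix is again a five-point matrix. By Young's theory [4], $k$ red-black SOR sweeps with the optimal factor $\omega_b$ have energy norm at most $(k+1)(\omega_b-1)^{k-1}$ on the coarse space, where $\omega_b-1\le1-cH/N$. Thus $CLN/H$ coarse sweeps approximate $I-\Pi_0$.

A coarse relaxation is $I-\omega_bP_\phi$ for a hat function $\phi$, with $|\phi|_\infty=1$ and $\|\phi\|=2$. By (5.1), Lemma 3 applies with $w\equiv1$ and $\sigma=C$. It realizes this relaxation by $CH^2L^{10}$ point relaxations near the support of $\phi$. The accumulated approximation error is $O(Ln^{3/2}n^{-3})$.

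Coarse relaxations of one colour commute. They can be split into boundedly many groups, within each of which the schedules use disjoint, nonadjacent sets of vertices and so run simultaneously. A coarse sweep therefore takes $CH^2L^{10}$ parallel steps. The total is

$$C\,(NHL^{11}+H^2L^{15})\le CL^{15}\,n/\sqrt\alpha.\qquad∎$$

Hence, up to logarithms, the best speed-up of optimally scheduled relaxation on this problem is $\sqrt\alpha$. Red-black SOR attains the optimal time only when $\alpha$ is close to $n$.
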